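# The Sharp Threshold for Exact Recovery in Block Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a single trajectory of an $n$-state block Markov chain must be before its hidden clusters can be recovered without error. The threshold is $n\ln n/J$ for an explicit Chernoff exponent $J$; it was previously known only up to a constant factor. When the transition matrix between clusters is positive, we also find the minimax number of misclassified states up to a factor $1+o(1)$, and the optimal probability of exact recovery throughout the critical window. All of these bounds are attained by a polynomial-time procedure that knows no parameter of the model, not even the number of clusters.

## 1 Introduction

Recovering a hidden partition of $n$ items from their interactions is a basic problem of unsupervised learning. When the interactions are independent edges, as in the stochastic block model, the amount of data needed to classify every item correctly is known exactly (Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2015; Abbe and Sandon, 2015).

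The counterpart for sequential data is the *block Markov chain* of Sanders, Proutière and Yun (2020), which also underlies state aggregation and latent state decoding in reinforcement learning. Its states are divided into $K$ clusters with proportions $\alpha$. At each step the chain picks the next cluster according to a $K\times K$ matrix $p$, and moves to a uniformly random state of that cluster. The learner sees one trajectory of length $T$. Sanders et al. showed that exact recovery occurs at $T$ of order $n\ln n$, but their necessary and sufficient conditions differ by a constant factor. The same factor separates the exponents in their bounds on the number of errors. To our knowledge, this gap has remained open.

**Our contribution.** We close the gap. Let $\pi$ be the stationary distribution of $p$, and put

$$
\mu_a(k,l)=\frac{\pi_k\,p_{ka}\,p_{al}}{\alpha_a},\qquad
J=\min_{a\ne b}\ \sup_{0<s<1}\ \sum_{k,l}\Big(s\mu_a+(1-s)\mu_b-\mu_a^s\mu_b^{1-s}\Big)(k,l).
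\tag{1.1}
$$

For every irreducible $p$ with $J>0$, the threshold for exact recovery is $T=n\ln n/J$. Zero entries and periodicity are allowed.

For positive $p$, which is the setting of Sanders et al., we go further. The minimax number of errors is $(1+o(1))\,n\rho$, where $\rho$ is the Bayes error of an explicit Poisson classification problem. The best probability of exact recovery is $e^{-n\rho}+o(1)$. The transition therefore takes place at

$$
T=\frac nJ\Big(\ln n-\tfrac12\ln\ln n+O(1)\Big).
$$

## 2 Related work

The closest work is that of Sanders, Proutière and Yun (2020). They define a Kullback–Leibler rate $I(\alpha,p)$ and prove a lower bound of order $n\exp(-(1+o(1))IT/n)$ on the expected number of errors. Their algorithm, a spectral method followed by likelihood improvements, makes of order $n\exp(-cIT/n)$ errors at most, for a small constant $c$ depending on the model. Their change-of-measure argument also considers perturbations that balance two Kullback–Leibler rates. This is the variational form of a Chernoff exponent, so we claim no novelty for the exponent alone in our lower bound on the expected error. Its attainability, the sharp threshold, the factor $1+o(1)$ and the critical window are new. Section 9 shows that $J<I$ always holds in their setting.

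Subsequent work treats the spectral norm of the count matrix (Sanders and Senen-Cerda, 2023), estimation of $K$ (van Vuren, Cronk and Sanders, 2024) and block MDPs (Jedra et al., 2023). In the last of these, the error exponents again match only up to constants. Zhang and Wang (2020) give spectral methods for general low-rank chains. Kaddouri and Ndaoud (2026) find sharp thresholds for a different task, labeling the time steps of a Gaussian hidden Markov model.

We borrow several ideas from the stochastic block model literature. The supremum in (1.1) is the Chernoff–Hellinger divergence of Abbe and Sandon (2015), applied to a different family of intensities. A rough clustering followed by local tests is the standard route to optimal exponents (Zhang and Zhou, 2016; Yun and Proutière, 2016; Gao et al., 2017). Mossel et al. (2015) characterize exact recovery through the error at a single vertex, and Zhou and Li (2020) obtain the polynomial prefactor of that error. Our initialization uses Grothendieck's inequality as in Guédon and Vershynin (2016), together with the max-norm of Srebro and Shraibman (2005).

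Daskalakis, Dikkala and Gravin (2018) and Wolfer and Kontorovich (2020) reduce Markov chain testing to iid testing. They first control the visit counts and then work with independent samples embedded in the trajectory. We use this device at the level of clusters.

## 3 Definitions and notation

Write $[n]=\{1,\dots,n\}$. Fix $K\ge2$, a positive probability vector $\alpha$ on $[K]$, and an irreducible stochastic matrix $p$ on $[K]$ with stationary distribution $\pi$. We call $p$ *positive* if all its entries are positive. A labeling $\sigma:[n]\to[K]$ has clusters $V_a=\sigma^{-1}(a)$, of sizes $n_a$. We consider the class

$$
\Sigma_n=\{\sigma:\ |n_a-\alpha_an|\le n^{2/3}\text{ for all }a\}.
$$

The chain starts at an arbitrary fixed state $X_0=x_0$ and moves according to

$$
\mathbf P_\sigma(X_t=y\mid X_{t-1}=x)=p_{\sigma(x)\sigma(y)}/n_{\sigma(y)},\qquad t\in[T].
$$

Section 9 proves the same results for the variant in which self-transitions are forbidden.

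The loss $\ell(\hat\sigma,\sigma)$ is the Hamming distance, minimized over renamings of the labels of $\hat\sigma$. It is a metric on partitions. The minimax risk and the optimal probability of exact recovery are

$$
\mathcal R_n=\inf_{\hat\sigma}\max_{\sigma\in\Sigma_n}\mathbf E_\sigma\,\ell(\hat\sigma,\sigma),\qquad
\mathcal P_n=\sup_{\hat\sigma}\min_{\sigma\in\Sigma_n}\mathbf P_\sigma\big(\ell(\hat\sigma,\sigma)=0\big).
$$

Here estimators may be randomized and may know $(\alpha,p)$.

Let $d=T/n$. For a nonnegative array $w$, let $|w|$ be the sum of its entries, and put $\lambda_a=|\mu_a|=\pi_a/\alpha_a$. Denote the sum in (1.1) by $\psi_{ab}(s)$. We assume throughout that $J>0$, which means that the arrays $\mu_a$ are distinct.

**Definition 3.1 (Poisson problem).** A label $a$ is drawn from $\alpha$. One observes a $K\times K$ array with independent $\mathrm{Poisson}(d\mu_a(k,l))$ entries, whose mass function we denote by $f_a$. The Bayes error in guessing $a$ is

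$$
\rho=\rho(d)=\sum_w\Big(\sum_a\alpha_af_a(w)-\max_a\alpha_af_a(w)\Big).
$$

Lemma 7.1 shows that $\rho=e^{-(J+o(1))d}$ as $d\to\infty$, and that $\rho=\Theta(d^{-1/2}e^{-Jd})$ when $p$ is positive.

Limits are taken as $n\to\infty$. Implicit constants may depend on $(\alpha,p)$. All estimates are uniform in $x_0$ and in $\sigma\in\Sigma_n$.

## 4 Formal results

In the next two theorems, $d\to\infty$ and $d\le n^{1/10}$.

**Theorem 4.1 (Upper bounds).** *There is a polynomial-time procedure (Algorithm 1), whose only inputs are $n$ and the trajectory, such that for all $\sigma\in\Sigma_n$,*

$$
\mathbf E_\sigma\,\ell(\hat\sigma,\sigma)\le n\,e^{-(J-o(1))d}.
$$

*If $p$ is positive, then $\mathbf E_\sigma\,\ell(\hat\sigma,\sigma)\le(1+o(1))\,n\rho$. If in addition $n\rho\to c\in[0,\infty)$, then $\ell(\hat\sigma,\sigma)$ converges in law to $\mathrm{Poisson}(c)$.*

**Theorem 4.2 (Lower bounds).**

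1. *$\mathcal R_n\ge(1-o(1))\,n\rho$.*
2. *If $n\rho\to\infty$, then $\mathcal P_n\to0$.*
3. *If $p$ is positive, then $\mathcal P_n\le e^{-n\rho}+o(1)$.*

Thus $\mathcal R_n=ne^{-(J+o(1))d}$ for every irreducible $p$. For positive $p$,

$$
\mathcal R_n=(1+o(1))\,n\rho,\qquad \mathcal P_n=e^{-n\rho}+o(1).
\tag{4.1}
$$

**Corollary 4.3 (Threshold).** *Let $T=T(n)$ be arbitrary.*

1. *If $\liminf JT/(n\ln n)>1$, then $\mathcal P_n\to1$. If $\limsup JT/(n\ln n)<1$, then $\mathcal P_n\to0$.*
2. *Let $p$ be positive, and write $JT/n=\ln n-\frac12\ln\ln n+\gamma_n$. Then $\mathcal P_n\to1$ if and only if $\gamma_n\to+\infty$, and $\mathcal P_n\to0$ if and only if $\gamma_n\to-\infty$.*

*In both parts, recovery is achieved in polynomial time.*

**Remark 4.1.** Take two equal clusters, and let the chain switch cluster with probability $q$. Then

$$
\psi_{12}(s)=1-\big(q^s(1-q)^{1-s}+q^{1-s}(1-q)^s\big)^2,
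$$

which is maximal at $s=1/2$. The threshold is therefore $T=n\ln n/(1-2q)^2$.

**Remark 4.2.** When $p$ has zero entries, we determine the error exponent and the first-order threshold. We do not prove (4.1) in that case.

## 5 Overview of techniques

### 5.1 Upper bounds

**Naïve approach: the count matrix as a random graph.** One could treat the transitions into and out of a state as independent edges. In Remark 4.1 this would predict the exponent $2(\sqrt q-\sqrt{1-q})^2$, which exceeds $J$. The prediction fails because each visit supplies one incoming and one outgoing transition, so a rarely visited state lacks both. The right statistic is the *profile* of the state, which counts its visits according to the pair (previous cluster, next cluster).

The usual leave-one-out analysis also fails as it stands. After a state is deleted, the imbalance between in-degrees and out-degrees carries information about its neighbors.

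**Conditioning on the cluster path.** Given the sequence of clusters, the observed states are independent. We cluster each half of the trajectory separately and use the result to label the time steps of the *other* half, as in cross-fitting (Chernozhukov et al., 2018). The final test for a state then uses all of its visits, while each neighbor is independent of the labeling applied to it.

Near-ties between labels can have probability comparable to $\rho$. We therefore add small random offsets to the scores, so that errors in the estimated parameters almost never decide a tie.

### 5.2 Lower bounds

Relabeling a few states changes the likelihood of the trajectory by a product of Poisson likelihood ratios, up to a factor $1+o(1)$. This gives the bound on the risk. Below the threshold, it also produces many labelings that are about as likely as the truth. Inside the critical window, we show that the output of our own procedure is nearly as likely as the truth. An injection argument then shows that no estimator succeeds noticeably more often.

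## 6 Proofs

Throughout Sections 6 and 7, let

$$
\eta=d^{-3},\qquad m=d^{6/5}.
$$

Since $n\ge d^{10}$, we have $n_a=\alpha_an(1+O(\eta))$ on $\Sigma_n$. A probability is *negligible* if it is at most $e^{-\omega(d)}$. By Lemma 7.1, a negligible probability is $o(\rho^r)$ for every fixed $r$.

The cluster path $Z_t=\sigma(X_t)$ is a Markov chain with matrix $p$. **Given $Z$, the states $X_1,\dots,X_T$ are independent, and $X_t$ is uniform on $V_{Z_t}$.** This is immediate from the product form of the likelihood.

Split $[T]$ into consecutive quarters $Q_1,\dots,Q_4$, whose lengths differ by at most one. For a label sequence $z$ indexed by an interval $Q$, define

$$
\begin{aligned}
W_x[z](k,l)&=\#\{t:\ t\pm1\in Q,\ z_{t-1}=k,\ X_t=x,\ z_{t+1}=l\},\\
N_a[z](k,l)&=\#\{t:\ t\pm1\in Q,\ z_{t-1}=k,\ z_t=a,\ z_{t+1}=l\}.
\end{aligned}
$$

The *profile* of $x$ is $W_x=W_x[Z_{[T]}]$. We call $Z$ *typical* if, for all $k,a,l$ and each $Q\in\{Q_1,\dots,Q_4,[T]\}$,

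$$
\big|N_a[Z_Q](k,l)-|Q|\,\pi_kp_{ka}p_{al}\big|\le\eta\,|Q|\,\pi_kp_{ka}p_{al}.
$$

A set $F$ of states is *isolated* if it contains none of $X_0,X_1,X_T$, and no two consecutive terms of the trajectory both lie in $F$.

### 6.1 Proof of Theorem 4.1

#### 6.1.1 The clustering procedure

The max-norm of a matrix $M$ is the least value of $\max_x\|u_x\|_2\max_y\|v_y\|_2$ over all factorizations $M(x,y)=\langle u_x,v_y\rangle$.

> **Rough$(Q)$.** Put $\delta=d^{-1/16}$.
>
> 1. Let $Y(x,y)=\frac{n^2}{|Q|-1}\,\#\{t:\ t,t+1\in Q,\ X_t=x,\ X_{t+1}=y\}$.
> 2. Let $\hat M$ minimize $\|Y-\hat M\|_F^2$, up to additive error $1$, among matrices of max-norm at most $d^{1/4}$.
> 3. Represent each state $x$ by $\xi_x=n^{-1/2}(\hat M(x,\cdot),\hat M(\cdot,x))\in\mathbb R^{2n}$. Call $x$ *dense* if at least $\delta n$ states lie within Euclidean distance $2\delta$ of it.
> 4. Choose a maximal set of dense states with pairwise distances above $6\delta$. Label each state by the nearest member of this set.

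> **Algorithm 1.**
>
> 1. For $i=1,2$, let $\tau_i=\mathrm{Rough}(Q_{2i-1})$.
> 2. For $i=1,2$, let $z=(\tau_i(X_t))_{t\in Q_{2i}}$ and
> $$\sigma_i(x)=\arg\min_a\big\|W_x[z]-N_a[z]/|\tau_i^{-1}(a)|\big\|_1.$$
> 3. Rename each label of $\sigma_2$ by the most frequent $\sigma_1$-label among its states. Put $\hat Z_t=\sigma_2(X_t)$ on $Q_1\cup Q_2$, and $\hat Z_t=\sigma_1(X_t)$ on $Q_3\cup Q_4$.
> 4. Let $\hat W_x=W_x[\hat Z]$ and $\hat\alpha_a=|\sigma_1^{-1}(a)|/n$. Entrywise, let $\hat\mu_a=\max\{N_a[\hat Z]/(T\hat\alpha_a),\ 1/\ln d\}$.
> 5. Draw independent offsets $\zeta_a$, uniform on $[0,1/d]$. Output $\hat\sigma(x)=\arg\max_a\{\hat h_a(\hat W_x)+\zeta_a\}$, where
> $$\hat h_a(w)=\ln\hat\alpha_a-d|\hat\mu_a|+\sum_{k,l}w(k,l)\ln\hat\mu_a(k,l).$$

If some step is undefined, the output is arbitrary. The running time is discussed in Section 8.

#### 6.1.2 Analysis of the procedure

**The good event.** For the analysis, rename the labels of each $\sigma_i$ so that it agrees with $\sigma$ as much as possible. Each $\sigma_i$ remains a function of its own half of the trajectory. Let $\mathcal A$ be the event that

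- $Z$ is typical;
- each $\sigma_i$ uses exactly $K$ labels and errs on at most $\eta n$ states;
- $\hat Z_t\ne Z_t$ for at most $C\eta T$ times $t$, where $C$ is a large constant.

The first two conditions fail with negligible probability, by Lemmas 7.2 and 7.7. For the third, condition on $Z$ and on one half whose labeling has at most $\eta n$ errors. The time steps of the other half are then mislabeled independently, each with probability $O(\eta)$. Hoeffding's inequality bounds the failure probability by $e^{-\Omega(\eta^2T)}\le e^{-\Omega(d^5)}$. Hence $\mathbf P(\mathcal A^c)$ is negligible.

On $\mathcal A$, Step 3 aligns the two labelings correctly, so our names differ from those of the algorithm by one common permutation. The offsets are iid, so after this permutation they are still iid and independent of the data.

**Ideal scores.** Let $\bar\mu_a=\max\{\mu_a,1/\ln d\}$, and define $h_a$ like $\hat h_a$, with $(\alpha_a,\bar\mu_a)$ in place of $(\hat\alpha_a,\hat\mu_a)$. On $\mathcal A$ we have $\hat\alpha_a=\alpha_a+O(\eta)$ and $N_a[\hat Z]/(T\hat\alpha_a)=\mu_a+O(\eta)$. It follows that $\hat\mu_a=\bar\mu_a(1+O(\eta))$, including at the zeros of $\mu_a$. Consequently,

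$$
|\hat h_a(w)-h_a(w)|=O(m\eta)=O(d^{-9/5})\qquad\text{whenever }|w|\le m.
\tag{6.1}
$$

Define the margin $\Delta_a(w)=\min_{b\ne a}(h_a(w)-h_b(w))$. For $W\sim f_a$ and fixed $s\in(0,1)$,

$$
\mathbf E\,e^{(1-s)(h_b-h_a)(W)}=\Big(\frac{\alpha_b}{\alpha_a}\Big)^{1-s}\exp\Big\{-d\Big[(1-s)(|\bar\mu_b|-|\bar\mu_a|)+\sum_{k,l}\mu_a\big(1-(\bar\mu_b/\bar\mu_a)^{1-s}\big)\Big]\Big\}.
$$

The bracket tends to $\psi_{ab}(s)$. If $p$ is positive, it equals $\psi_{ab}(s)$ for large $d$. Markov's inequality and a union bound over $b$ therefore give

$$
f_a\{w:\Delta_a(w)\le u\}\le e^u\beta\qquad\text{for all }u\ge0.
\tag{6.2}
$$

Here $\beta=e^{-(J-o(1))d}$ in general. For positive $p$ we may take $\beta=O(e^{-Jd})=O(\sqrt d\,\rho)$.

**The exponent.** Fix $x\in V_a$, and work on the event $\mathcal A_x=\mathcal A\cap\{|W_x|\le m\}$. Its complement has negligible probability, by Lemma 7.3(iii). Put

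$$
\Gamma_x=\big\lceil\|\hat W_x-W_x\|_1/20\big\rceil,\qquad
\Lambda=\max_{b,c,k,l}\Big|\ln\frac{\bar\mu_b(k,l)}{\bar\mu_c(k,l)}\Big|\le\ln\ln d+O(1).
$$

Note that $|\hat W_x|=|W_x|$. If $\hat\sigma(x)\ne a$, then (6.1) gives $\Delta_a(\hat W_x)\le1$. Hence one of the events

$$
\mathcal B_j=\mathcal A_x\cap\{\Gamma_x=j,\ \Delta_a(W_x)\le1+20\Lambda j\},\qquad j\ge0,
$$

occurs. By Lemma 7.3(i), Lemma 7.8 and (6.2),

$$
\mathbf P(\mathcal B_j)\le2e\beta\,\big(Cd^{-9/5}e^{20\Lambda}\big)^j.
$$

Since $e^{20\Lambda}=O(\ln^{20}d)$, we obtain

$$
\mathbf P(\mathcal B_0)=O(\beta),\qquad\sum_{j\ge1}\mathbf P(\mathcal B_j)=O(\beta/d).
\tag{6.3}
$$

Summing over $x$ proves the first claim.

**The exact constant.** Let $p$ be positive. For large $d$, the score $h_b(w)$ equals $\ln(\alpha_bf_b(w))$ up to a term that does not depend on $b$. Consider the rule

$$
\varphi_\zeta(w)=\arg\max_b\{h_b(w)+\zeta_b\}.
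$$

For every $\zeta$, its error in the Poisson problem lies in $[\rho,e^{1/d}\rho]$. Indeed, wherever it departs from the Bayes rule, one term of the Bayes error is replaced by a term at most $e^{1/d}$ times larger.

We claim that

$$
\mathbf P\big(\hat\sigma(x)\ne\varphi_\zeta(W_x)\big)=o(\rho).
\tag{6.4}
$$

If the two labels differ on $\mathcal A_x$, then at least one of them differs from $a$, so some $\mathcal B_j$ occurs. By (6.3), the events with $j\ge1$ contribute $O(\rho/\sqrt d)$.

On $\mathcal B_0$ we have $\hat W_x=W_x$. By (6.1), a disagreement then requires two of the numbers $h_b(W_x)+\zeta_b$ to lie within $O(d^{-9/5})$ of each other. Given the data, this has probability $O(d^{-4/5})$. Thus $\mathcal B_0$ contributes $O(d^{-4/5}\beta)=O(d^{-3/10}\rho)$, and (6.4) follows.

Let $G=\#\{x:\varphi_\zeta(W_x)\ne\sigma(x)\}$. Lemma 7.5, applied conditionally on $\zeta$, gives $\mathbf EG=(1+o(1))n\rho$. Together with (6.4), this proves the second claim.

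If $n\rho\to c<\infty$, the same lemma shows that $G$ converges in law to $\mathrm{Poisson}(c)$. By (6.4), with probability $1-o(1)$ we have $\hat\sigma(x)=\varphi_\zeta(W_x)$ for all $x$. On that event $\ell(\hat\sigma,\sigma)=G$ as soon as $G\le\sqrt n$. This proves the last claim. $\square$

### 6.2 Proof of Theorem 4.2, part 1

Draw the labels $\sigma(x)$ independently from $\alpha$, and let $\mathbb P$ denote the joint law of $(\sigma,X)$. If some cluster has fewer than two states, define the trajectory arbitrarily. By Hoeffding's inequality,

$$
\mathbb P(\sigma\notin\Sigma_n)\le2Ke^{-2n^{1/3}},
$$

which is negligible. It therefore suffices to prove all three parts under $\mathbb P$, for an arbitrary deterministic estimator $\tilde\sigma$.

We first remove the ambiguity in the names of the labels. Let $\sigma_1$ be as in Algorithm 1. Put $\sigma'=\tilde\sigma$ if $\ell(\tilde\sigma,\sigma_1)\le2\eta n$, and $\sigma'=\sigma_1$ otherwise. By Lemma 7.7 and the triangle inequality, outside an event of negligible probability,

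$$
\sigma\in\Sigma_n\qquad\text{and}\qquad\ell(\sigma',\sigma)\le\min\{\ell(\tilde\sigma,\sigma),\,3\eta n\}.
$$

Let $g_x$ be the most frequent value of $\sigma(y)$ among the states $y\ne x$ with $\sigma'(y)=\sigma'(x)$, with ties broken by a fixed rule. This guess depends only on $X$ and on the labels $\sigma_{-x}$ of the other states. On the event above, $g_x=\sigma(x)$ for every $x$ that $\sigma'$ classifies correctly. Hence

$$
\mathbb E\,\ell(\tilde\sigma,\sigma)\ge\sum_x\mathbb P(g_x\ne\sigma(x))-o(n\rho).
$$

Fix $x\ne x_0$ and an array $w$ with $|w|\le m$. Consider the event that $\sigma\in\Sigma_n$, $Z$ is typical, $\{x\}$ is isolated and $W_x=w$. By Lemma 7.3, it has probability $(1+o(1))\sum_a\alpha_af_a(w)$. On this event, Lemma 7.4 shows that the law of $\sigma(x)$ given $(X,\sigma_{-x})$ is proportional to $(1+o(1))\,\alpha_bf_b(w)$. Therefore

$$
\begin{aligned}
\mathbb P(g_x\ne\sigma(x))&\ge\mathbb E\min_b\mathbb P(\sigma(x)\ne b\mid X,\sigma_{-x})\\
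&\ge(1-o(1))\sum_{|w|\le m}\ \min_b\sum_{a\ne b}\alpha_af_a(w)=(1-o(1))\rho.
\end{aligned}
$$

The last step uses Lemma 7.3(iii). Summing over $x\ne x_0$ completes the proof. $\square$

### 6.3 Proof of Theorem 4.2, parts 2 and 3

**Below the threshold.** Suppose that $n\rho\to\infty$, and let $\varphi$ be a Bayes rule for the Poisson problem. Let $G'$ count the states $x$ such that $\varphi(W_x)\ne\sigma(x)$, $|W_x|\le m$ and $\{x\}$ is isolated. By Lemma 7.5, $G'\to\infty$ in probability.

Suppose that $\sigma\in\Sigma_n$ and $Z$ is typical. By Lemma 7.4, changing the label of any one such $x$ to $\varphi(W_x)$ gives a labeling whose posterior probability is at least half that of $\sigma$. The posterior probability $\mathbb P(\sigma\mid X)$ of the true labeling is thus at most $2/G'$.

At most $K!$ labelings induce the same partition as $\tilde\sigma(X)$. So for every $\epsilon>0$,

$$
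\mathbb P\big(\ell(\tilde\sigma,\sigma)=0\big)\le K!\,\epsilon+\mathbb P\big(\mathbb P(\sigma\mid X)>\epsilon\big)=K!\,\epsilon+o(1).
$$

This proves part 2.

**The critical window.** Let $p$ be positive. By passing to subsequences and using part 2, we may assume that $n\rho\to c<\infty$. Fix $\epsilon\in(0,1)$, and let $\hat\sigma$ be the output of Algorithm 1. Let $\mathcal G$ be the event that $\sigma\in\Sigma_n$ and that some renaming $\tau\in[K]^n$ of $\hat\sigma$ satisfies

$$
\#\{x:\tau(x)\ne\sigma(x)\}\le\sqrt n,\qquad \mathbb P(\tau,X)\ge(1-\epsilon)\,\mathbb P(\sigma,X).
$$

We check that $\mathbb P(\mathcal G)\to1$. By (6.4), with probability $1-o(1)$ the labeling $\tau(x)=\varphi_\zeta(W_x)$ is a renaming of $\hat\sigma$. By Lemma 7.5, the set $F=\{x:\tau(x)\ne\sigma(x)\}$ has size bounded in probability. With probability $1-o(1)$, it is also isolated and its profiles have size at most $m$. Lemma 7.4 then gives

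$$
\frac{\mathbb P(\tau,X)}{\mathbb P(\sigma,X)}=(1+o(1))\prod_{x\in F}\frac{\alpha_{\tau(x)}f_{\tau(x)}(W_x)}{\alpha_{\sigma(x)}f_{\sigma(x)}(W_x)}\ge(1-o(1))\,e^{-|F|/d},
$$

which tends to $1$.

Now fix $X$ and the random offsets drawn by the algorithm. Consider the labelings $\sigma$ for which $\mathcal G$ holds and $\ell(\tilde\sigma(X),\sigma)=0$. Map each of them to a witness $\tau$. Two distinct such labelings are renamings of one partition whose clusters have size $\Omega(n)$, so they differ in $\Omega(n)$ states. The map is therefore injective.

Every image is a renaming of $\hat\sigma$. Summing over $\sigma$ and $X$, and averaging over the offsets, we get

$$
\mathbb P\big(\ell(\tilde\sigma,\sigma)=0,\ \mathcal G\big)\le\frac{\mathbb P(\ell(\hat\sigma,\sigma)=0)}{1-\epsilon}=\frac{e^{-c}+o(1)}{1-\epsilon},
$$

where the last step is Theorem 4.1. Letting $\epsilon\to0$ proves part 3. $\square$

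### 6.4 Proof of Corollary 4.3

A trajectory can be truncated, so $\mathcal P_n$ is nondecreasing in $T$. We may therefore assume that $\ln n/(2J)\le d\le2\ln n/J$.

In this range $n\rho=n^{1+o(1)}e^{-Jd}$. Part 1 follows from Theorem 4.1 with Markov's inequality, and from part 2 of Theorem 4.2. For positive $p$, Lemma 7.1 gives $n\rho=\Theta(e^{-\gamma_n})$, and part 2 follows from (4.1). $\square$

## 7 Auxiliary lemmas

From Lemma 7.2 on, $\sigma\in\Sigma_n$ is fixed.

**Lemma 7.1.** *As $d\to\infty$, $\rho=e^{-(J+o(1))d}$. If $p$ is positive, then $\rho=\Theta(d^{-1/2}e^{-Jd})$.*

*Proof.* Up to constant factors, $\rho$ equals $\max_{a\ne b}\omega_{ab}$, where $\omega_{ab}=\sum_w\min\{f_a(w),f_b(w)\}$.

Chernoff's theorem (1952) states that, for any two mass functions $P$ and $P'$,

$$
\frac1j\ln\sum\min\{P^{\otimes j},P'^{\otimes j}\}\ \longrightarrow\ \inf_{0<s<1}\ln\sum P^sP'^{1-s}.
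$$

For integer $d$, the observed array is a sufficient statistic for $d$ independent copies of the problem with $d=1$. Moreover, $\sum_wf_a^sf_b^{1-s}=e^{-d\psi_{ab}(s)}$. Since $\omega_{ab}$ is nonincreasing in $d$, by thinning, the first claim follows.

If $p$ is positive, then $\psi_{ab}$ is strictly concave and vanishes at $0$ and $1$. Let $s\in(0,1)$ be its maximizer, and put $L=\ln(f_a/f_b)$. Then

$$
\omega_{ab}=e^{-d\psi_{ab}(s)}\ \mathbf E\min\{e^{(1-s)L},e^{-sL}\},
$$

where the expectation is over a Poisson array with means $d\mu_a^s\mu_b^{1-s}$.

Under this law, $L$ has mean $-d\psi_{ab}'(s)=0$ and variance $\Theta(d)$. It is a sum of $\lceil d\rceil$ iid terms with bounded third moments. By the Berry–Esseen theorem, each unit interval has probability $O(d^{-1/2})$, while $[-C,C]$ has probability at least $d^{-1/2}$ for a large constant $C$. The expectation is therefore $\Theta(d^{-1/2})$. $\square$

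**Lemma 7.2.** *The probability that $Z$ is not typical is negligible.*

*Proof.* The triples $(Z_{t-1},Z_t,Z_{t+1})$ form a fixed irreducible chain on the support of $\pi_kp_{ka}p_{al}$, which is its stationary law. Let $P$ be its transition matrix. Every function of stationary mean zero can be written as $u-Pu$. Each centered count is therefore a martingale with bounded increments, plus $O(1)$. Azuma's inequality bounds the failure probability by $e^{-\Omega(\eta^2T)}\le e^{-\Omega(d^5)}$. Triples outside the support never occur. $\square$

**Lemma 7.3 (Local Poisson approximation).** *Fix an integer $r$. Let $Z$ be typical, let $|F|\le r$, and let $|w_x|\le m$ for $x\in F$.*

*(i) We have*

$$
\mathbf P(W_x=w_x\text{ for all }x\in F\mid Z)=(1+o(1))\prod_{x\in F}f_{\sigma(x)}(w_x).
$$

*(ii) Condition also on the event in (i), assuming it has positive probability. For $j\ge1$, the probability that more than $3(j-1)$ of the visits to $F$ during $[T]$ are adjacent in time to another such visit is at most $(Cm^2/T)^j$. If $x_0\notin F$, then $F$ is isolated with probability $1-o(1)$.*

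*(iii) Both $\mathbf P(|W_x|>m\mid Z)$ and $f_a\{w:|w|>m\}$ are negligible.*

*Proof.* (i) Different triples $(k,a,l)$ involve disjoint sets of times, so their counts are independent. Triples with $\mu_a(k,l)=0$ have zero counts under both laws.

For any other triple, let $N=N_a[Z_{[T]}](k,l)$, let $r_a=|F\cap V_a|$, and let $j=\sum_{x\in F\cap V_a}w_x(k,l)$. The prescribed counts have multinomial probability

$$
\frac{N(N-1)\cdots(N-j+1)}{\prod_{x\in F\cap V_a}w_x(k,l)!}\ n_a^{-j}\Big(1-\frac{r_a}{n_a}\Big)^{N-j}.
$$

Here $N=\Theta(T)$, $j\le rm$ and $N/n_a=d\mu_a(k,l)(1+O(\eta))$. The ratio of this expression to the Poisson probability is $1+O(m^2/T+m\eta+m/n)=1+o(1)$.

(ii) Reveal the visits at times $2,\dots,T-1$ one by one, taking those with the same $(x,k,l)$ in random order. Each is uniform among the $\Omega(T)$ unused times that carry its triple. Call a visit a *collision* if its time is adjacent to $1$, to $T$, or to a time already revealed.

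Each of the at most $rm$ visits is a collision with conditional probability $O(m/T)$. So $j$ or more collisions occur with probability at most $(Cm^2/T)^j$. A visit adjacent to another visit is a collision or is adjacent to one, and this gives the first claim. For the second, note also that $X_1$ and $X_T$ are independent of the conditioning and lie in $F$ with probability $O(1/n)$.

(iii) These are tails at $m=d^{6/5}$ of binomial and Poisson variables with mean $O(d)$. They are at most $e^{-m}$ for large $d$. $\square$

**Lemma 7.4 (Likelihood ratios).** *Fix $r$. Let $X$ be a possible trajectory under $\sigma$, with $Z$ typical. Let $F$ be isolated, with $|F|\le r$ and $|W_x|\le m$ for $x\in F$. If $\tau:[n]\to[K]$ agrees with $\sigma$ outside $F$, then*

$$
\frac{\mathbf P_\tau(X)}{\mathbf P_\sigma(X)}=(1+o(1))\prod_{x\in F}\frac{f_{\tau(x)}(W_x)}{f_{\sigma(x)}(W_x)}.
$$

*Proof.* Let $n'_c=n_c+O(1)$ be the cluster sizes of $\tau$. Consider a visit to $x\in F$, and write $a=\sigma(x)$ and $b=\tau(x)$. By isolation, both its neighbors keep their labels, say $k$ and $l$. Its factor $p_{ka}p_{al}/n_a$ in the likelihood becomes $p_{kb}p_{bl}/n'_b$. The ratio of these factors is $(1+O(\eta))\,\mu_b(k,l)/\mu_a(k,l)$. There are at most $rm$ such visits, and $m\eta\to0$.

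Every other time $t$ with $Z_t=c$ contributes the ratio $n_c/n'_c$. There are $T\pi_c(1+O(\eta))$ such times. The logarithm of their total contribution is

$$
-d\sum_c\lambda_c(n'_c-n_c)+O(d\eta)=d\sum_{x\in F}\big(\lambda_{\sigma(x)}-\lambda_{\tau(x)}\big)+o(1).
$$

The claim follows, since $f_b(w)/f_a(w)=e^{d(\lambda_a-\lambda_b)}\prod_{k,l}\big(\mu_b(k,l)/\mu_a(k,l)\big)^{w(k,l)}$. $\square$

**Lemma 7.5 (Errors made from the true profiles).** *Let $\varphi$ be a deterministic rule whose error in the Poisson problem is $(1+o(1))\rho$. Let $F=\{x:\varphi(W_x)\ne\sigma(x)\}$ and $G=|F|$. Then $\mathbf EG=(1+o(1))n\rho$. Moreover:*

*(i) If $n\rho\to\infty$, then the number of $x\in F$ with $\{x\}$ isolated and $|W_x|\le m$ tends to infinity in probability.*

*(ii) If $n\rho\to c<\infty$, then $G$ converges in law to $\mathrm{Poisson}(c)$. With probability $1-o(1)$, the set $F$ is isolated and $|W_x|\le m$ for all $x\in F$.*

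*Proof.* Let $\rho_a=f_a\{\varphi\ne a\}$, so that $\sum_a\alpha_a\rho_a=(1+o(1))\rho$. By Lemmas 7.2 and 7.3, distinct states $x_1,\dots,x_r$ all lie in $F$ with probability $(1+o(1))\prod_i\rho_{\sigma(x_i)}+o(\rho^r)$. Summing over tuples gives, for each fixed $r$,

$$
\mathbf E\,G(G-1)\cdots(G-r+1)=(1+o(1))(n\rho)^r.
$$

This yields the mean and the Poisson limit. By Chebyshev's inequality, it also shows that $G/(n\rho)\to1$ in probability when $n\rho\to\infty$.

By Lemma 7.3(ii) and (iii), the expected number of $x\in F$ such that $\{x\}$ is not isolated or $|W_x|>m$ is $o(n\rho)$. The state $x_0$ contributes only $O(\rho)$ to this number. Likewise, the expected number of non-isolated pairs in $F$ is $o((n\rho)^2)$. A set is isolated when all its subsets of size at most two are. Markov's inequality now gives the remaining claims. $\square$

**Lemma 7.6 (Rough clustering).** *Let $Z$ be typical, and let $Q$ be a quarter. Except with negligible conditional probability, $\mathrm{Rough}(Q)$ uses exactly $K$ labels and errs on $O(nd^{-1/8})$ states.*

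*Proof.* Let $M=\mathbf E[Y\mid Z]$. This matrix is constant on each block $V_a\times V_b$, where its value is $B(a,b)+O(\eta)$ with

$$
B(a,b)=\frac{\pi_ap_{ab}}{\alpha_a\alpha_b}.
$$

Its max-norm is therefore $O(1)$, so it is feasible in Step 2 for large $d$.

For $u,v\in\{\pm1\}^n$, changing one $X_t$ changes $u^\top Yv$ by $O(n^2/T)$. McDiarmid's inequality and a union bound over the $4^n$ pairs show that, with probability at least $1-e^{-n}$,

$$
\max_{u,v}\ u^\top(Y-M)v=O(n^2d^{-1/2}).
$$

Grothendieck's inequality states that $\langle A,H\rangle\le2R\max_{u,v}u^\top Av$ for every real matrix $A$ and every $H$ of max-norm at most $R$. Together with the near-optimality of $\hat M$, it gives

$$
\|\hat M-M\|_F^2\le2\langle Y-M,\hat M-M\rangle+1=O(n^2d^{-1/4}).
$$

Let $\xi^*_a$ be the vector that Step 3 would assign to the states of $V_a$ if $\hat M$ were $M$. We have

$$
\lambda_a=\sum_l\alpha_lB(a,l),\qquad \mu_a(k,l)=\alpha_k\alpha_lB(k,a)B(a,l)/\lambda_a.
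$$

Since the arrays $\mu_a$ are distinct, no two labels share both their row and their column of $B$. The centers $\xi_a^*$ are thus at mutual distance $\Omega(1)$.

Call $x$ *good* if $\|\xi_x-\xi^*_{\sigma(x)}\|\le\delta$. Since $\sum_x\|\xi_x-\xi^*_{\sigma(x)}\|^2=O(n\delta^4)$, all but $O(n\delta^2)$ states are good. Every good state is therefore dense. Every dense state is within $2\delta$ of a good state, hence within $3\delta$ of a center. It follows that Step 4 chooses exactly one state near each center and classifies all good states correctly. $\square$

**Lemma 7.7 (Cleaning).** *Except with negligible probability, each $\sigma_i$ uses exactly $K$ labels and errs on at most $\eta n$ states.*

*Proof.* Condition on a typical $Z$ and on the states in $Q_{2i-1}$. Assume that $\tau_i$ satisfies Lemma 7.6, and name its labels to match $\sigma$. For $t\in Q_{2i}$, the labels $z_t=\tau_i(X_t)$ are independent, and each differs from $Z_t$ with probability $O(d^{-1/8})$. By Hoeffding's inequality, except with negligible probability only $o(T)$ of them differ. In that case,

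$$
N_a[z]/|\tau_i^{-1}(a)|=\tfrac d4\,\mu_a+o(d).
$$

Let $\kappa=\frac1{20}\min_{a\ne b}\|\mu_a-\mu_b\|_1$. Step 2 then classifies correctly every state $x$ with $\|W_x[z]-\frac d4\mu_{\sigma(x)}\|_1\le\kappa d$. Let $U$ be the number of states that violate this inequality.

For $x\in V_a$, the entry $W_x[z](k,l)$ has mean $\frac d4\mu_a(k,l)+o(d)$. Splitting the times by their residue modulo $3$ writes it as three sums of independent indicators, each of mean $O(d)$. Chernoff's bound gives $\mathbf EU\le ne^{-\Omega(d)}\le\eta n/2$.

Changing one $X_t$ affects $W_x[z]$ for at most four states $x$. McDiarmid's inequality therefore yields

$$
\mathbf P(U>\eta n)\le e^{-\Omega(\eta^2n^2/T)}=e^{-\Omega(n/d^7)}\le e^{-\Omega(d^3)}.\qquad\square
$$

**Lemma 7.8 (Decoupling).** *There is a constant $C$ such that, for typical $Z$, every possible profile $w$ with $|w|\le m$, and all $j\ge1$,*

$$
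\mathbf P(\mathcal A,\ \Gamma_x\ge j\mid Z,\ W_x=w)\le(Cm\eta)^j.
$$

*Proof.* Let $\mathcal T=\{t\in[T]:X_t=x\}$, which has at most $m+2$ elements. Let $\partial\mathcal T$ be the set of times in $[T]$ that are adjacent to an element of $\mathcal T$. Put $D_0=|\mathcal T\cap\partial\mathcal T|$. For $i=1,2$, let $D_i$ count the times $u\in\partial\mathcal T\setminus\mathcal T$ in the $i$th half for which $\hat Z_u\ne Z_u$.

One mislabeled time alters the label pairs of at most two visits, so $\|\hat W_x-W_x\|_1\le4(D_0+D_1+D_2)$. Hence $\Gamma_x\ge j$ forces $D_0>3(j-1)$, or $D_1\ge j$, or $D_2\ge j$. The first case is covered by Lemma 7.3(ii), because $m/T\le\eta$.

For $D_1$, condition on $Z$, on $\mathcal T$ and on the whole second half of the trajectory. These determine $W_x$ and $\sigma_2$. If $\sigma_2$ has more than $\eta n$ errors, then $\mathcal A$ fails. Otherwise, note that the states $X_u$ at first-half times $u\notin\mathcal T$ are independent and uniform on $V_{Z_u}\setminus\{x\}$. Each is thus mislabeled by $\sigma_2$ with probability $O(\eta)$.

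Since $|\partial\mathcal T|\le2m+4$, a union bound over sets of $j$ times bounds the probability that $D_1\ge j$ by $(O(m\eta))^j$. The case of $D_2$ is symmetric. $\square$

## 8 Computational complexity

A matrix $H$ has max-norm at most $R$ exactly when it is the off-diagonal block of a positive semidefinite $2n\times2n$ matrix whose diagonal entries are at most $R$. Step 2 of Rough is therefore a convex quadratic program over a bounded semidefinite set with nonempty interior. It can be solved to additive error $1$ in time polynomial in $n$ and $T$, and Algorithm 1 solves two such programs.

The distances in Rough take $O(n^3)$ operations. When Rough returns $K$ labels, the remaining steps take $O(T+nK^3)$ operations. In all cases it returns at most $n$ labels, so the running time is always polynomial.

## 9 Comparison with existing work

**The information quantity.** For positive $p$, Sanders et al. (2020) state their conditions in terms of

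$$
I=\min_{a\ne b}\Big\{\frac1{\alpha_a}\sum_k\Big(\pi_ap_{ak}\ln\frac{p_{ak}}{p_{bk}}+\pi_kp_{ka}\ln\frac{p_{ka}\alpha_b}{p_{kb}\alpha_a}\Big)+\lambda_b-\lambda_a\Big\}.
$$

**Lemma 9.1.** *If $p$ is positive and $J>0$, then $J<I$.*

*Proof.* The expression in braces equals $\sum_{k,l}\mu_a\ln(\mu_a/\mu_b)+\lambda_b-\lambda_a=-\psi'_{ab}(1)$. The function $\psi_{ab}$ is concave and vanishes at $1$, so $\psi_{ab}(s)\le-(1-s)\psi'_{ab}(1)$. Its maximizer satisfies $s>0$, which makes the inequality between $J$ and $I$ strict. $\square$

**Remark 9.1.** It follows that $n\ln n/I$ is never the threshold. In Remark 4.1 with $q=1/4$, we have $I=\ln3>1$ but $J=1/4$. At $T=n\ln n$, the minimax number of errors is $\Theta(n^{3/4}/\sqrt{\ln n})$, and exact recovery needs a trajectory four times as long.

**The variant without self-transitions.** Sanders et al. draw $X_t$ uniformly from $V_{Z_t}\setminus\{X_{t-1}\}$.

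**Lemma 9.2.** *Theorems 4.1 and 4.2 and Corollary 4.3 also hold in this variant.*

*Proof.* The law of $Z$ is unchanged. Given $Z$, the new law has density at most $\max_a(1-1/n_a)^{-T}=e^{O(d)}$ with respect to ours. Negligible events therefore remain negligible. This covers Lemmas 7.3(iii), 7.6 and 7.7, as well as the bound on $\mathbf P(\mathcal A^c)$.

For the rest of Lemma 7.3, prescribe all the visit times of the states in $F$. A prescription with an immediate repetition now has probability zero. For any other prescription, compare the two laws step by step. The conditional probabilities differ by a factor $1+O(1/n)$ at the $O(m)$ steps that touch $F$, and by a factor $1+O(n^{-2})$ at all other steps. The total factor is $1+o(1)$. In our model, repetitions have probability $o(1)$ given the profiles. So part (i) and the isolation claim in part (ii) carry over, and with them Lemma 7.5.

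In Lemma 7.4, some denominators $n_c$ become $n_c-1$. This changes the likelihood ratio by a factor $1+O(m/n+T/n^2)=1+o(1)$.

In Lemma 7.8 we now have $D_0=0$, so the tail bound of Lemma 7.3(ii) is not needed. Given $Z$, $\mathcal T$ and all the other terms of the trajectory, a state $X_u$ with $u\notin\mathcal T$ is uniform on $V_{Z_u}$ minus at most three states. It is still mislabeled with conditional probability $O(\eta)$, so the same union bound applies.

The proofs in Section 6 use the model only through these statements. $\square$
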